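\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}
\title{Uniqueness and non-uniqueness of equilibrium arrival times in queues with scheduled customers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Walk-in customers choose when to join an $m$-server queue so as to minimise their expected wait, while an independent stream of scheduled customers has non-preemptive priority. Karunarathne, Koopmans and Wang obtained a unique symmetric equilibrium for one server, a Poisson population, a fixed schedule and a common exponential service law. We allow i.i.d.\ walk-in service times with any law, any population that exceeds $m$ with positive probability, and any random scheduled stream, all with finite means. A symmetric equilibrium always exists. It is unique if there is one server, or if all service times are i.i.d.\ and independent of the arrivals. In these two cases a recursion with time step $\delta$, evaluated exactly, finds the equilibrium wait within $2\delta$ and the arrival distribution uniformly within $O(\delta^{1/m})$, and the latter order is optimal. Outside these cases uniqueness can fail. For every $m\ge2$, block appointments and two exponential service rates can produce equilibria whose waiting times differ by an arbitrarily large factor.
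\end{abstract}

\section{Introduction}\label{section:introduction}

A clinic that accepts walk-in patients cannot evaluate an appointment schedule without predicting when those patients will come. If they time their visits to avoid waiting, the natural prediction is a Nash equilibrium. For this prediction to be useful, the equilibrium should exist, be unique, and be computable with known accuracy.

Karunarathne, Koopmans and Wang~\cite{KKW} introduced this game for one server, a Poisson number of walk-in customers, punctual appointments and a single exponential service law. They build a candidate arrival distribution forwards in time from an atom at the opening. Their Proposition~1 shows that its total mass increases with the atom, from which they conclude that the equilibrium is unique. They indicate the same argument for early arrivals and for an appointment at the opening, and they name homogeneity of the two customer types as one of its necessary components.

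In practice, booked and unbooked visits differ in length, patients miss appointments or come late, and several servers share a queue. We treat all these features. Under the assumptions of Section~\ref{section:model}, with or without early arrivals, we prove the following for symmetric equilibria.
\begin{enumerate}
\item[(i)] An equilibrium exists for any number $m$ of servers and any scheduled stream (Theorem~\ref{thm:exist}).
\item[(ii)] It is unique among all Borel probability distributions if $m=1$, or if all service times are i.i.d.\ and independent of the arrivals (Corollary~\ref{cor:unique}). This follows from a comparison theorem (Theorem~\ref{thm:compare}), which contains the monotonicity in \cite[Proposition~1]{KKW} and adds an upper bound.
\item[(iii)] In the same two cases, a grid recursion with exactly evaluated steps of length $\delta$ determines the equilibrium wait within $2\delta$ and the distribution within $O(\delta^{1/m})$ (Theorem~\ref{thm:alg}). In the model of \cite{KKW}, with service rate $\mu$, closing time $T$ and mean population $\lambda$, the second error is at most $3\mu(2+\mu T)\delta/\lambda$ for every schedule.
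\item[(iv)] For every $m\ge2$ there are instances with Poisson walk-ins, block appointments and two exponential service rates that have equilibria with an arbitrarily large ratio of waiting times (Theorem~\ref{thm:counter}).
\end{enumerate}
Thus homogeneity is unnecessary with one server, but cannot be dropped with two or more. There are two main difficulties.
\begin{itemize}
\item A small delay can place a walk-in customer behind a large amount of priority work. Waiting times are therefore discontinuous, and with general service times there is no finite system of differential equations to solve. We work with the time at which service starts, which has monotonicity properties that the waiting time lacks.
\item A crossing argument as in \cite{KKW} compares distributions with different equilibrium waits. It neither separates two equilibria with the same wait nor bounds an error. For both purposes we construct a small additional arrival stream that raises the expected wait at every time.
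\end{itemize}

Section~\ref{section:literature} discusses earlier work, and Section~\ref{section:model} gives the model and its sample-path properties. Section~\ref{section:Nash} proves existence. Section~\ref{section:algex} presents the algorithm and derives uniqueness from it. Section~\ref{section:multiple} constructs multiple equilibria, and Section~\ref{section:conclusion} concludes.

\section{Related Literature}\label{section:literature}

\subsection{Appointment systems with walk-in customers}

The study of appointment systems goes back to Welch and Bailey~\cite{WB}. Wang, Liu and Wan~\cite{WLW} optimise a schedule in the presence of walk-in customers whose arrivals are exogenous. The closest work to ours is \cite{KKW}, where the walk-in arrival times respond to the schedule. We take the game, the priority rule and the idea of a forward computation from that paper, which also reviews this literature.

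\subsection{Strategic behaviour of walk-in customers}

Glazer and Hassin~\cite{GH} introduced the arrival-time game for an exponential server, and Hassin and Kleiner~\cite{HK} studied it without early arrivals. Juneja and Shimkin~\cite{JS} proved existence and uniqueness for one exponential server with waiting and tardiness costs and a possibly random population. Breinbjerg~\cite{B} established uniqueness of the symmetric equilibrium for one server with general service times and non-linear preferences. Haviv and Ravner~\cite{HR15} treated an exponential multi-server loss system; see also their survey~\cite{HR21}. Sakuma, Masuyama and Fukuda~\cite{SMF} gave a forward recursion for a discrete-time single-server game with general service times. None of these models has scheduled priority customers. We do not consider tardiness costs.

Several of our tools are known. Comparing two arrival distributions where they first cross is the argument of Sherzer and Kerner~\cite[Lemma~4]{SK} and of \cite{KKW}. Obtaining equilibria of discontinuous games as limits of finite games is a classical method~\cite{DM}. The multi-server recursion is that of Kiefer and Wolfowitz~\cite{KW}. Trapping a numerical scheme between barriers is familiar from monotone schemes for differential equations~\cite{BS}. Our counterexample rests on a timing anomaly of the general kind studied by Graham~\cite{G}.

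\section{Model and preliminaries}\label{section:model}

There are $m\ge1$ identical servers. They start at time $0$ and work until every customer has been served. Walk-in customers choose arrival times in $[a,T]$, where $T>0$ and $a<T$, without observing the system. The choice $a=0$ excludes early arrivals. We take $a$ finite and reduce $a=-\infty$ to this case in Section~\ref{sect:Early}.

The scheduled stream consists of $M$ customers with arrival times $\theta_1\le\dots\le\theta_M$ and positive service times $\sigma_1,\dots,\sigma_M$. These variables, including $M<\infty$, may have any joint law with $\E\sum_j\sigma_j<\infty$. This covers no-shows, unpunctuality and block appointments.

A tagged walk-in customer faces $N$ other walk-in customers, where
\[
\lambda:=\E N<\infty,\qquad \Prob(N\ge m)>0 .
\]
For a Poisson population, $N$ is Poisson with the same mean. Without the second condition and without appointments, nobody need ever wait, and uniqueness fails trivially. Walk-in service times are i.i.d.\ copies of a positive variable $S$ with $\E S<\infty$. The scheduled stream, $N$, the walk-in service times and the individual arrival times are mutually independent.

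Services are never interrupted. A free server takes the first waiting scheduled customer or, if there is none, the first waiting walk-in customer. Simultaneous walk-in arrivals are ordered by independent uniform labels. At any instant, arrivals and departures are registered before free servers are assigned, and all processes are right-continuous.

Our uniqueness results require one of the following conditions.
\begin{itemize}
\item[(C1)] There is one server.
\item[(C2)] The scheduled service times are i.i.d.\ copies of $S$, independent of $(M,\theta_1,\dots,\theta_M)$.
\end{itemize}

A \emph{profile} is a non-decreasing right-continuous function $F:[a,T]\to[0,1]$, identified with a measure whose atom at $a$ is $F(a)$. Each other walk-in customer arrives according to $F$, and stays away with probability $1-F(T)$. We call $F$ a \emph{distribution} if $F(T)=1$, and \emph{regular} if it has no atom in $(a,T]$. Let $B(t;F)$ be the expected time at which the tagged customer starts service if she arrives at $t$, and let
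\[
w(t;F)=B(t;F)-t .
\]
Write $t^+=\max(t,0)$. Let $Y$ be the total service time of all other customers, and put $\bar y=\E Y<\infty$. The tagged customer starts in $[t^+,t^++Y]$, so
\begin{equation}\label{eq:basic}
w(t;F)\ge \max(0,-t),\qquad w(T;F)\le\bar y .
\end{equation}

{\bf Joining later.} Fix the arrival times, service times and order of all other customers. Let $b(t,\mathcal A)$ be the start time of the tagged customer when she arrives at $t$ and $\mathcal A$ is the set of walk-in customers ahead of her.

\begin{lemma}\label{lem:later}
The value $b(t,\mathcal A)$ does not depend on the walk-in customers outside $\mathcal A$. If $s\le t$ and $\mathcal A\subseteq\mathcal A'$, then $b(s,\mathcal A)\le b(t,\mathcal A')$. Moreover, $B(\cdot\,;F)$ satisfies
\begin{equation}\label{eq:growth}
B(t;F)-B(s;F)\ge\rho\,\bigl(F(t)-F(s)\bigr)^m\qquad(s<t),
\end{equation}
where $\rho=\Prob(N\ge m)\,\E\min(S_1,\dots,S_m)/(m+1)>0$.
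\end{lemma}

\begin{proof}
Run the system without the tagged customer. Let $u$ be the first time in $[t^+,\infty)$ at which fewer than $m$ servers are serving scheduled customers or members of $\mathcal A$. No walk-in customer outside $\mathcal A$ starts before $u$, and every member of $\mathcal A$ has started by $u$. Inserting the tagged customer changes nothing before $u$, and she starts at $u$. This description of $b(t,\mathcal A)$ proves the first two claims.

Suppose that $\mathcal A'\setminus\mathcal A$ contains $m$ specified customers. In the system without the tagged customer they all start in $[b(s,\mathcal A),b(t,\mathcal A')]$, and at least one has left by $b(t,\mathcal A')$. The length of this interval is therefore at least the smallest of their service times. Apply this on the event that $N\ge m$, that customers $1,\dots,m$ arrive in $(s,t]$, and that their labels precede that of the tagged customer. This event is independent of their service times and has probability $\Prob(N\ge m)(F(t)-F(s))^m/(m+1)$.
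\end{proof}

{\bf Moving the other customers.} Let $\beta(t;\mathbf s)$ be the expected start time of a customer who arrives at $t$ when the walk-in customers ahead of her arrive at the times in the list $\mathbf s$, all at most $t$. Let $\bar B(t;F)$ be her expected start time under $F$ if she loses every tie. Then $\bar B(t;F)\ge B(t;F)$, with equality if $F$ has no atom at $t$.

\begin{lemma}\label{lem:mono}
Assume (C1) or (C2). Then $\beta(t;\mathbf s)$ does not decrease when $t$ is raised, when an entry of $\mathbf s$ is raised to a value at most $t$, or when an entry is added. Consequently, for $t\le t'$,
\begin{equation}\label{eq:mono}
F\ge G\text{ on }[a,t)\ \text{ and }\ F(t)\le G(t')\quad\Longrightarrow\quad \bar B(t;F)\le\bar B(t';G).
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity in $t$ is in Lemma~\ref{lem:later}. For the other two claims, delete the walk-in customers behind the tagged one.

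Under (C1), let $X[r,u]$ be the work brought by the other customers during $[r,u]$. Their workload at $u\ge0$ is
\[
V(u)=\sup_{r\le u}\bigl\{X[r,u]-(u-r^+)\bigr\},
\]
and the tagged customer starts at the first $u\ge t^+$ with $V(u)=0$. For $u\ge t$, raising or adding an entry cannot decrease any $X[r,u]$. This proves both claims.

Under (C2), we may assign i.i.d.\ service times $S_1,S_2,\dots$ in the order in which services start, because the discipline does not use the service times of waiting customers. Let $\alpha_1\le\dots\le\alpha_K$ be all the arrival times, including that of the tagged customer. The successive start times satisfy
\begin{equation}\label{eq:KW}
b_j=\max(\alpha_j,d_j),
\end{equation}
where $d_j=0$ for $j\le m$, and otherwise $d_j$ is the $m$th largest of the numbers $b_i+S_i$, $i<j$. Both $b_j$ and $d_j$ are non-decreasing in $j$. The tagged customer has the lowest priority, so she starts at the first $u\ge t$ at which nobody is waiting. This is the first $u\ge t$ with
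\begin{equation}\label{eq:empty}
\#\{j:b_j>u\}\le\#\{j:\theta_j>u\}.
\end{equation}
The right side does not involve $\mathbf s$. Raising an entry cannot decrease any $\alpha_j$, and hence, by induction in \eqref{eq:KW}, any $b_j$. If an entry is added, index the new arrival times as $\alpha'_0\le\dots\le\alpha'_K$, and use the service times $S_0,S_1,\dots$, where $S_0$ is a further independent copy. Then $\alpha'_j\ge\alpha_j$ for $j\ge1$, and induction gives $b'_j\ge b_j$. In both cases the left side of \eqref{eq:empty} does not decrease, so the tagged customer starts no earlier.

For \eqref{eq:mono}, let $Z$ be a customer's arrival time under $F$ if she arrives by $t$, and $-\infty$ otherwise. Define $Z'$ in the same way from $G$ and $t'$. For $a\le s\le t$,
\[
\Prob(Z\ge s)=F(t)-F(s-)\le G(t')-G(s-)=\Prob(Z'\ge s).
\]
Couple each customer so that $Z\le Z'$, and apply the first part.
\end{proof}

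Define
\[
v(a;F)=w(a;F),\qquad v(t;F)=\bar B(t;F)-t\quad(t>a).
\]
Then $v\ge w$. The value $v(t;F)$ depends only on the restriction of $F$ to $[a,t]$. It is thus also defined for a non-decreasing function that exceeds $1$ after time $t$.

{\bf Raising the waiting time everywhere.} Let $U=\sum_{k\ge0}Q^{*k}$ be the renewal function of the stationary-excess distribution $Q(x)=\int_0^x\Prob(S>y)\,dy/\E S$. In particular $U(0)=1$.

\begin{lemma}\label{lem:barrier}
Assume (C1) or (C2). There is a constant $C$ with the following property. For every $\eta>0$ there is a continuous non-decreasing function $\Gamma:[a,T]\to(0,C\eta^{1/m}]$ such that, for every profile $F$,
\[
v(t;F+\Gamma)\ge v(t;F)+\eta\qquad\text{whenever }F(t)+\Gamma(t)\le1 .
\]
Under (C1) one may take
\begin{equation}\label{eq:C}
C=\frac{1+U(T)}{\lambda\,\E S},
\end{equation}
which equals $\mu(2+\mu T)/\lambda$ if $S$ is exponential with rate $\mu$.
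\end{lemma}

\begin{proof}
Fix $t$. Let each other walk-in customer independently be \emph{ordinary}, with arrival measure $F$ on $[a,t]$, or \emph{extra}, with arrival measure $\Gamma$ on $[a,t]$, or absent. Deleting the extra customers turns $v(t;F+\Gamma)$ into $v(t;F)$.

Under (C1), put
\[
\Gamma(t)=\frac{\eta}{\lambda\E S}\bigl(1+U(t^+-a^+)\bigr).
\]
Add the extra customers who are ahead of the tagged one, one at a time. A customer with arrival time $s$ and service time $S$ raises the workload at $t^+$ by at least $(S-(t^+-s^+))^+$. The difference between the two workloads then stays constant until the smaller one vanishes. Hence the start time rises by at least the same amount.

Recall that $\E(S-x)^+=\E S\,(1-Q(x))$. For $t>a$ and $x=t^+-a^+$, the expected total increase is at least
\[
\lambda\E S\int_{[a,t]}\bigl(1-Q(t^+-s^+)\bigr)\,\Gamma(ds)\ge\eta\int_{[0,x]}\bigl(1-Q(x-y)\bigr)\,U(dy)=\eta ,
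\]
by the renewal equation. At $t=a$ each extra customer is ahead with probability $1/2$, so the increase is at least $\lambda\E S\,\Gamma(a)/2=\eta$. For exponential $S$ we have $U(x)=1+\mu x$.

Under (C2), fix $n\ge m$ with $\Prob(N=n)>0$. Lemma~\ref{lem:strict} in Appendix~\ref{app:strict} gives $h,\kappa>0$, independent of $t$, with the following property. If at most $n-m$ walk-in customers are ahead, then adding $m$ more with arrival times in $[t-h,t]$ raises $\beta$ by at least $\kappa$. Put
\[
\Gamma(t)=\gamma\Bigl(1+\frac{t-a}{h}\Bigr),\qquad\gamma=\Bigl(\frac{(m+1)\eta}{\kappa\,\Prob(N=n)}\Bigr)^{1/m}.
\]
The $\Gamma$-mass of $[t-h,t]\cap[a,T]$ is at least $\gamma$. So, with probability at least $\Prob(N=n)\gamma^m/(m+1)$, we have $N=n$ and customers $1,\dots,m$ are extra, arrive in $[t-h,t]$, and are ahead of the tagged customer. On this event the extra customers raise $\beta$ by at least $\kappa$, by Lemmas~\ref{lem:mono} and~\ref{lem:strict}. Outside it they do not lower $\beta$. The expected increase is at least $\eta$.
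\end{proof}

\section{Nash equilibrium}\label{section:Nash}

\begin{definition}
A distribution $F$ is an \emph{equilibrium} with \emph{value} $c$ if $w(t;F)\ge c$ for all admissible $t$, and $w(t;F)=c$ for $F$-almost every $t$.
\end{definition}

This says that $F$ is a best response to itself. Definition~1 of \cite{KKW} asks for equality on the whole support. We need the almost-everywhere form, because $w$ can jump upwards at an appointment time that is an endpoint of the support. Every equilibrium in the stronger sense is one in ours.

\subsection{Existence}

Conditions (C1) and (C2) are not used in this section.

\begin{theorem}\label{thm:exist}
An equilibrium exists. Every equilibrium $F$ is regular and satisfies
\begin{equation}\label{eq:holder}
F(t)-F(s)\le\bigl((t-s)/\rho\bigr)^{1/m}\qquad(a\le s<t\le T).
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: regularity.} For $F$-almost every $t'\in(s,t]$ we have $w(t';F)\le w(s;F)$. By \eqref{eq:growth}, this gives $\rho(F(t')-F(s))^m\le t-s$. If $(s,t]$ has positive mass, the supremum of $F(t')$ over these $t'$ is $F(t)$. This proves \eqref{eq:holder}.

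\emph{Step 2: finite games.} Restrict arrivals to the grid of spacing $\delta_k=(T-a)2^{-k}$ that contains $a$ and $T$. Given $N$, the expected wait is a polynomial in the probabilities of the grid points. By dominated convergence it is continuous in them without conditioning. Kakutani's theorem gives an equilibrium $F_k$ of the restricted game, with value $c_k\in[0,\bar y]$.

Step~1 applies to $F_k$ when $s$ and $t$ are grid points. Hence, for all $s<t$,
\[
F_k(t)-F_k(s)\le\bigl((t-s+\delta_k)/\rho\bigr)^{1/m}.
\]
By the Arzel\`a--Ascoli argument, along a subsequence $c_k\to c$ and $F_k\to F$ uniformly, where $F$ is a regular distribution.

\emph{Step 3: $B(t;F_k)\to B(t;F)$ for every $t$.} Generate the arrival times $\tau_i^k$ under $F_k$ and $\tau_i$ under $F$ from the same uniform variables, using quantile functions. Almost surely $\tau_i^k\to\tau_i$. Since $F_k(a)\to F(a)$, almost surely $\tau_i=a$ implies $\tau^k_i=a$ for large $k$.

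Every arrival, start or departure time is a \emph{root} plus the sum of a subset of the service times. The root is either fixed, namely $0$, $a$, $t$ or some $\theta_j$, or moving, namely some $\tau_i>a$. The evolution of the queue is determined by the labels and by comparisons among these finitely many expressions. Since $F$ is regular, almost surely no expression with a moving root equals an expression with a different root. Comparisons between expressions with fixed roots, or with the same root, do not change with $k$. Thus all comparisons have their limiting outcome for large $k$, and the tagged start time converges almost surely. It is bounded by $T+Y$, so its expectation converges.

\emph{Step 4: the limit is an equilibrium.} Step~3 gives $w(s;F)\ge c$ at every point $s$ of the nested grids. For any $t>a$, let such points increase to $t$. Since $B(t;F)\ge B(s;F)\ge c+s$, we obtain $w(t;F)\ge c$.

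Now let $t>a$ lie in the support of $F$. There are atoms $t_k$ of $F_k$ with $t_k\to t$. For $s<t$,
\[
B(s;F)=\lim_kB(s;F_k)\le\lim_kB(t_k;F_k)=c+t .
\]
So $w(t;F)\le c$ unless the monotone function $B(\cdot\,;F)$ jumps at $t$. The countably many jump points in $(a,T]$ have $F$-measure zero. Finally, if $F(a)>0$, then $w(a;F_k)=c_k$ for large $k$, and so $w(a;F)=c$.
\end{proof}

\subsection{Including early arrivals}\label{sect:Early}

By \eqref{eq:basic}, every arrival time before $-\bar y$ is strictly worse than $T$, whatever the others do. The games on $(-\infty,T]$ and on $[-\bar y-1,T]$ therefore have the same equilibria. Unrestricted early arrivals are thus covered by taking $a=-\bar y-1$. An appointment at time $0$ needs no separate treatment.

\section{Algorithms and examples}\label{section:algex}

Throughout this section we assume (C1) or (C2), and $C$ is the constant of Lemma~\ref{lem:barrier}.

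\subsection{A forward recursion}

Take a grid $a=t_0<\dots<t_J=T$ with steps at most $\delta$, and a level $c$. We construct cumulative masses $x_0\le\dots\le x_J$, starting from $x_{-1}=0$.
\begin{itemize}
\item For $x\in[x_{j-1},1]$, let $H_{j,x}$ be the profile that equals $x_i$ on $[t_i,t_{i+1})$ for $i<j$, and equals $x$ from $t_j$ onwards. Put $v_j(x)=v(t_j;H_{j,x})$.
\item Let $x_j$ be the largest $x\in[x_{j-1},1]$ with $v_j(x)\le c$. If there is none, put $x_j=x_{j-1}$.
\item Return the profile $H^c=H_{J,x_J}$.
\end{itemize}
The function $v_j$ is continuous by dominated convergence and non-decreasing by Lemma~\ref{lem:mono}. Each step is therefore a monotone problem in one variable. After time $a$, the recursion controls the wait of a customer at the back of each batch. This choice is what makes the following comparison hold.

\begin{lemma}\label{lem:sandwich}
\begin{enumerate}
\item[(a)] Let $\Phi:[a,T]\to[0,\infty)$ be non-decreasing and right-continuous, with $v(t_j;\Phi)>c$ whenever $\Phi(t_j)\le1$. Then, for every $j$, either $x_j=0$ or $x_j<\Phi(t_j)$. In particular $H^c\le\Phi$.
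\item[(b)] Let $G$ be a regular profile with $w(t;G)\le c-\delta$ for $G$-almost every $t$. Then $H^c\ge G$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Suppose that $j$ is the first index with $x_j>0$ and $x_j\ge y:=\Phi(t_j)$. By minimality, $x_i\le\Phi(t_i)$ for $0\le i<j$, and either $x_{j-1}=0$ or $x_{j-1}<y$. Hence $x_{j-1}\le y\le x_j$ and $x_{j-1}<x_j$. The last inequality means that $v_j(x_j)\le c$, so $v_j(y)\le c$.

Now $\Phi\ge H_{j,y}$ on $[a,t_j)$, and the two agree at $t_j$. If $j\ge1$, then \eqref{eq:mono} gives $v(t_j;\Phi)\le v_j(y)$. If $j=0$, these two values are equal. In both cases $v(t_j;\Phi)\le c$, a contradiction.

(b) We show by induction that $x_j\ge G(t_{j+1})$ for $0\le j<J$, which implies the claim. We may assume that $G(t_{j+1})>x_{j-1}$. If $j=0$ and $G(t_1)=G(a)$, then $G$ has an atom at $a$. In that case $v_0(G(a))=w(a;G)\le c$, so $x_0\ge G(t_1)$.

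In every other case $G$ has positive mass in $(t_j,t_{j+1}]$. Choose $t$ in this interval with $w(t;G)\le c-\delta$ and with $y:=G(t)>x_{j-1}$ arbitrarily close to $G(t_{j+1})$. By induction, $H_{j,y}\ge G$ on $[a,t_j)$. Since $G$ has no atom at $t$, \eqref{eq:mono} gives
\[
t_j+v_j(y)\le\bar B(t_j;H_{j,y})\le\bar B(t;G)=t+w(t;G)\le t_j+c .
\]
Thus $x_j\ge y$, and the claim follows as $y$ tends to $G(t_{j+1})$.
\end{proof}

\subsection{Comparison and uniqueness}

The recursion does not depend on $\Phi$ or $G$, so it can be placed between them.

\begin{theorem}\label{thm:compare}
Assume (C1) or (C2). Let $F$ be a profile with $w(t;F)\ge c$ for all $t$. Let $G$ be a regular profile with $w(t;G)\le c'$ for $G$-almost every $t$.
\begin{enumerate}
\item[(a)] If $c'<c$, then $G(t)<F(t)$ at every $t$ with $G(t)>0$.
\item[(b)] If $c'\ge c$, then $G(t)\le F(t)+C(c'-c)^{1/m}$ for all $t$.
\end{enumerate}
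\end{theorem}

\begin{proof}
(a) Take a grid that contains $t$, with $\delta<c-c'$, and run the recursion at level $c'+\delta$. Lemma~\ref{lem:sandwich} with $\Phi=F$ gives $0<G(t)\le H^{c'+\delta}(t)<F(t)$.

(b) Fix $\eta>c'-c$, take $\Gamma$ from Lemma~\ref{lem:barrier}, and choose $\delta$ with $c'+\delta<c+\eta$. The function $\Phi=F+\Gamma$ satisfies the hypothesis of Lemma~\ref{lem:sandwich}(a) at level $c'+\delta$. Hence
\[
G\le H^{c'+\delta}\le F+\Gamma\le F+C\eta^{1/m}.
\]
Let $\eta$ decrease to $c'-c$.
\end{proof}

For a distribution $G$, let $\underline c(G)=\inf_tw(t;G)$, and let $\overline c(G)$ be the essential supremum of $w(\cdot\,;G)$ with respect to $G$.

\begin{corollary}\label{cor:unique}
Assume (C1) or (C2). There is exactly one equilibrium $F_e$. Its value is
\begin{equation}\label{eq:minimax}
c_e=\max_F\ \underline c(F)=\min_{G\text{ regular}}\overline c(G),
\end{equation}
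where $F$ and $G$ range over distributions. Every regular distribution $G$ satisfies
\[
\sup_t|G(t)-F_e(t)|\le C\bigl(\overline c(G)-\underline c(G)\bigr)^{1/m}.
\]
\end{corollary}

\begin{proof}
Since $F(T)=G(T)=1$, Theorem~\ref{thm:compare}(a) gives $\underline c(F)\le\overline c(G)$ whenever $G$ is regular. By Theorem~\ref{thm:exist} there is an equilibrium $F_e$. It is regular, and $\underline c(F_e)=\overline c(F_e)$. This proves \eqref{eq:minimax}. Two applications of Theorem~\ref{thm:compare}(b) give
\[
G\le F_e+C\bigl(\overline c(G)-c_e\bigr)^{1/m},\qquad F_e\le G+C\bigl(c_e-\underline c(G)\bigr)^{1/m},
\]
which imply the last claim. Any equilibrium $G$ is regular and has $\overline c(G)=\underline c(G)$, so it equals $F_e$.
\end{proof}

To recover \cite[Proposition~1]{KKW}, consider its setting. Let $F^p$ be a regular profile with atom $p>0$ at time $0$, whose expected wait is everywhere at least $c(p):=w(0;F^p)$, with equality $F^p$-almost everywhere. These are the conditions that the construction in \cite{KKW} imposes. The function $c(p)$ is strictly increasing. For $p_1<p_2$ and all $t\in[0,T]$, Theorem~\ref{thm:compare} gives
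\[
0<F^{p_2}(t)-F^{p_1}(t)\le\frac{\mu(2+\mu T)}{\lambda}\bigl(c(p_2)-c(p_1)\bigr).
\]
The first inequality is their monotonicity statement, and the second adds continuity in $p$. Curves of mass greater than $1$ are covered too, because a Poisson model depends only on the product $\lambda F$.

\subsection{Computing the equilibrium}

Fix a grid with steps at most $\delta$, and proceed as follows.
\begin{itemize}
\item Start with $c_L=0$ and $c_U=\bar y$.
\item While $c_U-c_L>\delta$, run the recursion at $c=(c_L+c_U)/2$. If $x_J=1$, set $c_U=c$. Otherwise set $c_L=c$.
\item Return $\hat c=c_U$ and $\hat F=H^{c_U+\delta}$.
\end{itemize}

\begin{theorem}\label{thm:alg}
Assume (C1) or (C2), and suppose that the steps of the recursion are evaluated exactly. After at most $1+\lceil\log_2(\bar y/\delta)\rceil^+$ runs of the recursion, the output satisfies
\[
c_e\le\hat c\le c_e+2\delta,\qquad F_e\le\hat F\le F_e+C(3\delta)^{1/m}.
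\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sandwich} to $F_e$. It shows that $x_J<1$ if $c<c_e$, and that $x_J=1$ if $c\ge c_e+\delta$. The inequalities $c_L-\delta\le c_e\le c_U$ hold initially by \eqref{eq:basic}, and are therefore preserved. At termination they give the bounds on $\hat c$.

The final level lies in $[c_e+\delta,c_e+3\delta]$, so Lemma~\ref{lem:sandwich}(b) gives $\hat F\ge F_e$. For any $\eta>3\delta$, Lemmas~\ref{lem:barrier} and~\ref{lem:sandwich}(a) give $\hat F\le F_e+C\eta^{1/m}$. Let $\eta$ decrease to $3\delta$.
\end{proof}

The bound on $\hat c$ involves no model parameter. In the model of \cite{KKW}, the recursion needs only their conditional waiting times $w_{\mathcal T,k}(n,t)$ and the queue-length law. That law changes by a Poisson batch at each grid point, and by services and appointments in between. No derivative of the waiting time is required.

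\subsection{Examples}

{\bf The order $\delta^{1/m}$ is optimal.} Take $m$ servers, no appointments, Poisson $N$, exponential service with rate $\mu$, and unrestricted early arrivals. Since $w(t;F_e)>0$ whenever $F_e(t)>0$, we have $c_e>0$. By \eqref{eq:basic} and continuity, $F_e(-c_e)=0$.

A customer who arrives at $t<0$ finds a Poisson number $Z$ of others, with mean $\lambda F_e(t)$. She starts at time $0$ if $Z<m$. Therefore
\[
c_e\le w(t;F_e)\le-t+\E[Z;Z\ge m]/\mu\le-t+(\lambda F_e(t))^m/\mu .
\]
It follows that $F_e(-c_e+s)\ge(\mu s)^{1/m}/\lambda$ for $0<s<c_e$, so the exponent in \eqref{eq:holder} is attained. An interval of length $\delta$ meets at most two cells of a grid with spacing $\delta$. For $\delta<c_e$, every step function on such a grid thus has uniform distance at least $(\mu\delta)^{1/m}/(4\lambda)$ from $F_e$.

{\bf The constant \eqref{eq:C} is nearly optimal.} Take $m=1$, $N=1$, $a=0$, no appointments, exponential service and $\mu T>\log2$. By \cite[Example~2]{HR21}, the equilibrium has an atom $2/(2+\mu T-\log2)$ at time $0$. Its value is thus $c_e=1/(\mu(2+\mu T-\log2))$. Applying Theorem~\ref{thm:compare}(b) with $F=0$, $c=0$ and $G=F_e$ shows that any valid constant is at least $\mu(2+\mu T-\log2)$. Formula \eqref{eq:C} gives $\mu(2+\mu T)$.

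\section{Several servers with different service laws}\label{section:multiple}

Without (C1) and (C2), an early walk-in customer can do more harm than a late one. She can hold one server while scheduled work accumulates, and so remove an idle period on all the servers. A customer who comes during that idle period occupies only one of them. We use this effect to construct two equilibria.

\begin{theorem}\label{thm:counter}
For every $m\ge2$ and $R>1$ there is an instance with $a=0$, Poisson $N$, three blocks of punctual appointments in $[0,T]$, and independent exponential service times with one rate for each customer type, which has equilibria with values $c_1\ge Rc_2>0$.
\end{theorem}

\begin{proof}
\emph{Step 1: the instance.} Let $0<\varepsilon<1/m$, $0<\lambda<1$ and $T=1+\varepsilon$. Walk-in customers have service rate $1$, and scheduled customers have an integer service rate $\nu>2$. Put
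\[
q_0=e^{-m},\qquad q_1=m(1-e^{-1})e^{-(m-1)},\qquad q=\tfrac12\lambda e^{-\lambda}e^{-2}q_1,\qquad L=\lceil3/q\rceil+1 .
\]
Schedule $m$ customers at time $0$, then $m\nu$ customers at time $1/\nu$, and $m\nu L$ customers at time $T$. Let $Z$ be the number of customers in the first block who finish before $1/\nu$. Then $\Prob(Z=0)=q_0$ and $\Prob(Z=1)=q_1$.

We let $\nu\to\infty$ with $\varepsilon$ and $\lambda$ fixed. The total service times $X_1,X_2,X_3$ of the blocks tend in probability to $0$, $m$ and $mL$. The largest scheduled service time $\zeta$ tends in probability to $0$. If a block with total work $X$ can use at most $k$ servers, its last service starts at least $X/k-\zeta$ after its arrival. Hence there are events $\mathcal E_\nu$, depending only on the scheduled service times and with $\Prob(\mathcal E_\nu)\to1$, on which the following hold for all walk-in arrival times.
\begin{enumerate}
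\item[(a)] No walk-in service starts in $[1/\nu,3/4]$ or in $[T,L]$.
\item[(b)] If no walk-in service starts before $1/\nu$, the first two blocks have left by $1+\varepsilon/2$. Indeed, walk-in customers cannot then delay these blocks, which finish by $1/\nu+(X_1+X_2)/m+\zeta$.
\item[(c)] If a walk-in service of length at least $2$ starts before $1/\nu$, no walk-in service starts in $[1/\nu,L]$. Indeed, the second block has at most $m-1$ servers until time $2$. Since $T<m/(m-1)\le2$, some of its members are still waiting at $T$, and (a) applies from then on.
\end{enumerate}
On $\{Z=0\}\cap\mathcal E_\nu$ no walk-in service starts before $3/4$. So, for large $\nu$,
\begin{equation}\label{eq:baseline}
w(t;F)\ge q_0/5\qquad\text{for every }F\text{ and every }t\in[0,1/2].
\end{equation}

\emph{Step 2: an early equilibrium.} Let $F_1$ put all its mass at time $0$. Consider the event that $N=1$, the tagged customer's label precedes that of the other walk-in customer, the latter has service time at least $2$, and $Z=1$. It has probability $q$.

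On this event, the tagged customer starts before $1/\nu$ if she arrives at $0$. If she arrives at any $t>0$, the other customer takes the only server that becomes free before $1/\nu$. By (c), on $\mathcal E_\nu$ the tagged customer then starts after $L$. On all remaining sample paths, arriving at $t$ gives no earlier start, by Lemma~\ref{lem:later}. Thus, for large $\nu$ and all $t\in(0,T]$,
\[
B(t;F_1)-B(0;F_1)\ge\bigl(q-\Prob(\mathcal E_\nu^c)\bigr)(L-1)\ge2\ge t .
\]
So $F_1$ is an equilibrium, and its value satisfies $c_1\ge q_0/5$ by \eqref{eq:baseline}.

\emph{Step 3: a late equilibrium.} By Theorem~\ref{thm:exist}, the game restricted to $[1/2,T]$ has an equilibrium $F_2$, with value $c_2\le w(1;F_2)$. This value is positive, since at any time the whole first block may still be in service.

Let the tagged customer arrive at time $1$. On $\{N\le m-1\}\cap\mathcal E_\nu$, she starts by $1+\varepsilon/2$, by (b). In every case she waits at most $Y$. As $m\ge2$,
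\[
c_2\le\varepsilon+\E[Y;N\ge2]+\E[Y;\mathcal E_\nu^c].
\]
The last term tends to $0$, because $\E Y^2$ is bounded in $\nu$. Moreover,
\[
\E[Y;N\ge2]\le m(L+2)\Prob(N\ge2)+\E[N;N\ge2]\le\bigl(m(L+2)+1\bigr)\lambda^2 .
\]
The right side tends to $0$ as $\lambda\to0$, since $L=O(1/\lambda)$. Choosing first $\varepsilon$ and $\lambda$ small and then $\nu$ large gives $c_2\le q_0/(5R)\le c_1/R$. By \eqref{eq:baseline}, no time in $[0,1/2)$ is a profitable deviation from $F_2$. Hence $F_2$ is an equilibrium on $[0,T]$.
\end{proof}

\section{Conclusion}\label{section:conclusion}

Under the assumptions of Section~\ref{section:model}, the arrival-time game with scheduled priority customers always has a symmetric equilibrium. With one server, or with a common i.i.d.\ service law, it is unique and can be computed with explicit error bounds. The cost of a schedule is then well defined. With several servers and two service laws, the same schedule can support very different waiting times, so a planner must also consider which equilibrium will be played.

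Our counterexample uses block appointments, and its scheduled services are much shorter than the walk-in services. We do not know whether multiple equilibria can occur when the two exponential rates are close, or when the scheduled services are the longer ones.

\appendix
\section{The effect of $m$ additional customers}\label{app:strict}

\begin{lemma}\label{lem:strict}
Assume (C2) and fix $n\ge m$. There are $h,\kappa>0$ such that
\[
\beta(t;\mathbf r,\mathbf s)\ge\beta(t;\mathbf r)+\kappa
\]
for every $t$, every list $\mathbf r$ of at most $n-m$ times not exceeding $t$, and every $\mathbf s\in[t-h,t]^m$.
\end{lemma}

\begin{proof}
Use the recursion \eqref{eq:KW} for both systems, this time with the same sequence $S_1,S_2,\dots$ and with both indexed from $1$. Primes refer to the system that includes $\mathbf s$. Neither system has more than $M+n+1$ customers. Let $\xi$ be the minimum and $\Sigma$ the sum of $S_1,\dots,S_{M+n+1}$. Then $\xi>0$ almost surely. Also $\E\Sigma<\infty$, because $\E M\,\E S=\E\sum_j\sigma_j<\infty$.

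Put $A(u)=\#\{j:\alpha_j\le u\}$. The start times of the tagged customer are
\[
b=\min\{u\ge t:b_{A(u)}\le u\},\qquad b'=\min\{u\ge t:b'_{A(u)+m}\le u\}.
\]
With $k=A(b)$ we have $b_k=b$. We claim that
\begin{equation}\label{eq:trunc}
b_j=\max\bigl(\min(\alpha_j,t),d_j\bigr)\qquad(j\le k).
\end{equation}
Otherwise $\alpha_j>u:=\max(t,d_j)$ for some $j\le k$. Then $A(u)<j$, and so $b_{A(u)}=\max(\alpha_{A(u)},d_{A(u)})\le u$. Since $t\le u<\alpha_j\le b$, this contradicts the definition of $b$.

The two lists of arrival times agree below $t-h$, so $\alpha'_j\ge\min(\alpha_j,t)-h$. By induction, \eqref{eq:KW} and \eqref{eq:trunc} give $b'_j\ge b_j-h$ for $j\le k$. Therefore
\[
b'_{j+m}\ge d'_{j+m}\ge\min_{j\le i<j+m}(b'_i+S_i)\ge b_j+\xi-h\qquad(j\le k).
\]

Suppose that $\xi\ge h$. For $t\le u<b$ we obtain $b'_{A(u)+m}\ge b_{A(u)}>u$. For $b\le u<b+\xi-h$ we obtain $b'_{A(u)+m}\ge b'_{k+m}>u$. Hence $b'\ge b+\xi-h$. If instead $\xi<h$, we still have $b'\ge t^+\ge b-\Sigma$. Taking expectations,
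\[
\beta(t;\mathbf r,\mathbf s)-\beta(t;\mathbf r)\ge\E(\xi-h)^+-\E[\Sigma;\xi<h].
\]
The right side does not depend on $t$, $\mathbf r$ or $\mathbf s$, and it tends to $\E\xi>0$ as $h\downarrow0$.
\end{proof}

\end{document}
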